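# Interval Ordering in Cubic Time when $f-f(0)$ is Superadditive or Subadditive: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval ordering problem, $n$ intervals are placed one after another, and each pays $f(x)$, where $x$ is the length it newly covers. Pawlowski and Froese showed that a cheapest order can be found in $O(n^5)$ time if $f-f(0)$ is superadditive, which settled a question of Dürr et al. about $f(x)=2^x$. Souza, da Rocha, and Lavor lowered the bound to $O(n^4)$. We give a short self-contained proof with the bound $O(n^3)$. The idea is to guess a single point that is covered last. Three inequalities then reduce the problem to a recurrence of the kind used for optimal binary search trees. We also improve the bound from $O(n^5)$ to $O(n^3)$ when $f-f(0)$ is subadditive. As in the earlier work, arithmetic operations and evaluations of $f$ have unit cost.

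**Keywords:** interval ordering, dynamic programming, polynomial-time algorithms, superadditive functions

## 1 Introduction

We consider the following problem of Dürr et al. [2]. A set $\mathcal I$ of $n$ intervals is to be arranged in a sequence. The *exposed part* of an interval consists of those of its points that lie in no earlier interval. A cost function $f\colon[0,\infty)\to\mathbb R$ charges $f(|E|)$ for an exposed part $E$ of total length $|E|$.

> **Problem 1.** $f$-Interval Ordering.
>
> **Input:** A set $\mathcal I$ of $n\ge1$ non-empty intervals $[a,b)\subset\mathbb R$ and a bound $W\in\mathbb R$.
>
> **Question:** Does some sequence of $\mathcal I$ have exposed parts $E_1,\dots,E_n$ with $\sum_{j=1}^n f(|E_j|)\le W$?

The problem arises when a protein backbone is reconstructed from distances between atoms. There, an interval represents a block of binary choices. The choices not fixed by earlier blocks are tried exhaustively, which leads to $f(x)=2^x$.

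Dürr et al. [2] solved several cases with restricted intervals, proved NP-hardness in general, and left the complexity for $f(x)=2^x$ open. Pawlowski and Froese [5, Theorem 12] resolved this with an $O(n^5)$-time algorithm for every $f$ such that $f-f(0)$ is superadditive. Their dynamic program guesses the last non-empty exposed part and recurses on all components of the remaining area. An exchange argument shows that subintervals may be placed before the intervals containing them. This leaves $O(n^2)$ candidate exposed parts, which have to be generated and then tested against each subproblem. Souza, da Rocha, and Lavor [7] refined this approach to $O(n^4)$ time, the best previous bound we know of. They also extended it to costs that vary between intervals, under a condition on nested pairs.

**Our Results.** Our main result (Theorem 4) is a simpler proof of the theorem of Pawlowski and Froese, under the same hypothesis and with running time $O(n^3)$. We guess one *point* $p$ of the last non-empty exposed part. The intervals avoiding $p$ form two independent instances, one on each side of $p$. The intervals containing $p$ are charged together, as if they were a single set. By superadditivity, this never underestimates the optimum, and it is exact for the right $p$. Consequently, we need no iterated exchanges, no enumeration of exposed parts, no decomposition into components, and no feasibility tests.

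For completeness, we also treat the other two classes of cost functions for which [5] gives algorithms on arbitrary intervals (see Table 1). The proof of Theorem 4 does not depend on either of them.

| Cost function | Earlier bounds | This paper |
|---|---|---|
| $f-f(0)$ superadditive | $O(n^5)$ [5, Thm. 12], $O(n^4)$ [7] | $O(n^3)$ (Theorem 4) |
| $f-f(0)$ subadditive | $O(n^5)$ [5, Cor. 9] | $O(n^3)$ (Theorem 6) |
| arbitrary | $O(n^3\cdot2^n)$ [5, Thm. 5] | $O(n\cdot2^n)$ (Proposition 1, standard method) |

*Table 1: Running times for $n$ arbitrary intervals, with unit cost for arithmetic and for evaluating $f$.*

Several ingredients are borrowed. The idea of examining the last interval with a non-empty exposed part comes from [5, Lemma 1], and our subadditive case adapts the merging argument of [5, Lemma 6]. Splitting a range at a guessed position is classical, as for optimal binary search trees [4]. For sequences of intervals, it appears in the standard solution of the contest problem *Greedy Pie Eaters* [8], which asks for a heaviest subfamily that can be ordered with no empty exposed part. The new step is the joint charge for all intervals through a point, together with the proof that it is exact for a point covered last (Lemmas 2 and 3).

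## 2 Preliminaries

Put $g:=f-f(0)$, so that $g(0)=0$. Replacing $f$ by $g$ lowers the cost of every sequence of $\mathcal I$ by $n\cdot f(0)$. We therefore measure all costs with $g$. We call $g$ *superadditive* if $g(x)+g(y)\le g(x+y)$ for all $x,y\ge0$, and *subadditive* if the reverse inequality always holds. We assume neither monotonicity nor non-negativity. Arithmetic operations, comparisons, and evaluations of $f$ take constant time.

For $\mathcal A\subseteq\mathcal I$, let $C(\mathcal A)$ be the union of the intervals in $\mathcal A$ and let $\ell(\mathcal A):=|C(\mathcal A)|$. Let $\operatorname{opt}(\mathcal A)$ be the minimum cost of a sequence of $\mathcal A$, with $\operatorname{opt}(\emptyset)=0$. We use three elementary facts.

* **(F1)** If a sequence of $\mathcal A$ begins with the intervals of $\mathcal B\subseteq\mathcal A$, then the exposed parts of the remaining intervals partition $C(\mathcal A)\setminus C(\mathcal B)$. Their lengths thus sum to $\ell(\mathcal A)-\ell(\mathcal B)$.
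* **(F2)** If $C(\mathcal A)\cap C(\mathcal B)=\emptyset$, then neither family affects the exposed parts of the other. Hence $\operatorname{opt}(\mathcal A\cup\mathcal B)=\operatorname{opt}(\mathcal A)+\operatorname{opt}(\mathcal B)$, and likewise for $\ell$.
* **(F3)** Once $\mathcal I$ is sorted by start point, any $\ell(\mathcal A)$ can be computed in $O(n)$ time. Scan $\mathcal A$ in this order and add $\max\{0,\,b-\max\{a,r\}\}$ for each $[a,b)$, where $r$ is the largest end point seen before (initially $-\infty$).

Let $x_0<\dots<x_m$ be the distinct start and end points of the input intervals, so $m<2n$. For $0\le i\le j\le m$, define
$$\mathcal I_{i,j}:=\{I\in\mathcal I\mid I\subseteq[x_i,x_j)\}.$$
This family need not cover $[x_i,x_j)$ and may be empty.

## 3 Arbitrary Cost Functions

As a warm-up, we recall the subset recurrence in the style of Bellman [1] and Held and Karp [3]. It is already noted in [5, Section 3], and we only add the count of operations.

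**Proposition 1.** *For every $f$, an optimal sequence can be found in $O(n\cdot2^n)$ time.*

*Proof.* Tabulate $\ell(\mathcal A)$ for all $\mathcal A\subseteq\mathcal I$ using (F3). Trying each interval as the last one, (F1) gives
$$\operatorname{opt}(\mathcal A)=\min_{I\in\mathcal A}\Big\{\operatorname{opt}(\mathcal A\setminus\{I\})+g\big(\ell(\mathcal A)-\ell(\mathcal A\setminus\{I\})\big)\Big\}$$
for $\mathcal A\neq\emptyset$. Both tables take $O(n)$ time per entry, and the minimizers yield the sequence. ∎

## 4 Polynomial-Time Solvable Cases

Removing one interval at a time produces exponentially many subfamilies. For superadditive $g$, we may instead remove all intervals through a point at once.

### 4.1 Cost Functions where $f-f(0)$ is Superadditive

For $\mathcal A\subseteq\mathcal I$ and $p\in\mathbb R$, write $\mathcal A-p:=\{I\in\mathcal A\mid p\notin I\}$. We first bound the cost of completing a sequence.

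**Lemma 2.** *Let $g$ be superadditive and $\mathcal B\subseteq\mathcal A\subseteq\mathcal I$. Then*
$$\operatorname{opt}(\mathcal A)\le\operatorname{opt}(\mathcal B)+g\big(\ell(\mathcal A)-\ell(\mathcal B)\big).\tag{1}$$
*More precisely, an optimal sequence of $\mathcal B$ followed by $\mathcal A\setminus\mathcal B$ in any order costs at most the right-hand side.*

*Proof.* By (F1), the exposed lengths of the appended intervals sum to $\ell(\mathcal A)-\ell(\mathcal B)$. By superadditivity, their costs sum to at most $g(\ell(\mathcal A)-\ell(\mathcal B))$. ∎

The key observation is that this bound is tight when we remove the intervals through a point that is covered last.

**Lemma 3.** *Let $g$ be superadditive and $\emptyset\ne\mathcal A\subseteq\mathcal I$. Then there is a point $p\in C(\mathcal A)$ with*
$$\operatorname{opt}(\mathcal A)=\operatorname{opt}(\mathcal A-p)+g\big(\ell(\mathcal A)-\ell(\mathcal A-p)\big).$$

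*Proof.* In an optimal sequence of $\mathcal A$, let $J$ be the last interval with a non-empty exposed part, and let $p$ be any point of that part. Let $\mathcal B$ be the set of intervals before $J$. None of them contains $p$, so $\mathcal B\subseteq\mathcal A-p\subseteq\mathcal A$.

The intervals after $J$ have empty exposed parts and cost nothing. By (F1), the exposed part of $J$ therefore has length $\ell(\mathcal A)-\ell(\mathcal B)$. Thus
$$
\begin{aligned}
\operatorname{opt}(\mathcal A)
&\ge\operatorname{opt}(\mathcal B)+g\big(\ell(\mathcal A)-\ell(\mathcal B)\big)\\
&\ge\operatorname{opt}(\mathcal B)+g\big(\ell(\mathcal A-p)-\ell(\mathcal B)\big)+g\big(\ell(\mathcal A)-\ell(\mathcal A-p)\big)\\
&\ge\operatorname{opt}(\mathcal A-p)+g\big(\ell(\mathcal A)-\ell(\mathcal A-p)\big).
\end{aligned}
$$
The second step is superadditivity, and the third is (1) for $\mathcal B\subseteq\mathcal A-p$. The opposite inequality is (1) for $\mathcal A-p\subseteq\mathcal A$. ∎

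An interval avoiding $p$ lies entirely on one side of $p$. This gives the algorithm.

**Theorem 4.** *If $f-f(0)$ is superadditive, then an optimal sequence can be found, and hence $f$-Interval Ordering can be solved, in $O(n^3)$ time and $O(n^2)$ space.*

*Proof.* Let $L(i,j):=\ell(\mathcal I_{i,j})$ and $\operatorname{OPT}(i,j):=\operatorname{opt}(\mathcal I_{i,j})$. Then $\operatorname{OPT}(i,i)=0$, and for $i<j$ we claim that
$$\operatorname{OPT}(i,j)=\min_{i\le k<j}\Big\{\operatorname{OPT}(i,k)+\operatorname{OPT}(k+1,j)+g\big(L(i,j)-L(i,k)-L(k+1,j)\big)\Big\}.\tag{2}$$

Let $i\le k<j$ and $p\in[x_k,x_{k+1})$. An input interval $[a,b)$ avoids $p$ exactly if $b\le x_k$ or $a\ge x_{k+1}$. Hence
$$\mathcal I_{i,j}-p=\mathcal I_{i,k}\cup\mathcal I_{k+1,j}.$$
By (F2), the term for $k$ in (2) equals $\operatorname{opt}(\mathcal I_{i,j}-p)+g(\ell(\mathcal I_{i,j})-\ell(\mathcal I_{i,j}-p))$. So every term is at least $\operatorname{OPT}(i,j)$ by Lemma 2. If $\mathcal I_{i,j}\ne\emptyset$, then some term equals $\operatorname{OPT}(i,j)$ by Lemma 3. Otherwise, both sides of (2) are zero. This proves (2).

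There are $O(n^2)$ pairs $(i,j)$. We process them by increasing $j-i$, computing $L(i,j)$ by (F3) and $\operatorname{OPT}(i,j)$ by (2), each in $O(n)$ time. The optimal cost with respect to $f$ is $\operatorname{OPT}(0,m)+n\cdot f(0)$.

To output an optimal sequence of $\mathcal I_{i,j}$, take a minimizing $k$. Recursively output optimal sequences of $\mathcal I_{i,k}$ and $\mathcal I_{k+1,j}$, followed by the rest of $\mathcal I_{i,j}$ in any order. The result is optimal by (F2), Lemma 2, and (2). Starting from $(0,m)$, each index $k$ is chosen once, so this takes $O(n^2)$ time. ∎

The theorem applies to $f(x)=2^x$, since then $g(x+y)-g(x)-g(y)=(2^x-1)(2^y-1)\ge0$.

A term of (2) need not be the cost of any sequence. For example, take $g(x)=2^x-1$ and the intervals $[0,3)$, $[2,3)$, and $[2,5)$. Every sequence costs $7$ or $10$, while the three terms for the whole instance are $7$, $31$, and $7$. Such overestimates do not affect the minimum, which is why no feasibility test is needed.

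### 4.2 Cost Functions where $f-f(0)$ is Subadditive

For subadditive $g$, we guess both ends of the last exposed part. A *cover* of $[x_i,x_j)$ is a sequence of some of the input intervals whose union is exactly $[x_i,x_j)$. Let $F(i,j)$ be the minimum cost of a cover, or $\infty$ if there is none. In particular, $F(i,i)=0$. A pair of indices $u<v$ is *admissible* for $(i,j)$ if some interval of $\mathcal I_{i,j}$ contains $[x_u,x_v)$.

**Lemma 5.** *If $g$ is subadditive and $i<j$, then, with $\min\emptyset=\infty$,*
$$F(i,j)=\min\big\{F(i,u)+g(x_v-x_u)+F(v,j)\;\big|\;(u,v)\text{ admissible for }(i,j)\big\}.$$

*Proof.* For "$\le$", consider a finite term. Concatenate cheapest covers of $[x_i,x_u)$ and $[x_v,x_j)$, and append an interval of $\mathcal I_{i,j}$ containing $[x_u,x_v)$. This is a cover of $[x_i,x_j)$ whose cost equals the term.

For "$\ge$", assume $F(i,j)<\infty$ and choose a cheapest cover with as few intervals as possible. Its last interval $J$ has a non-empty exposed part $E$, since otherwise we could drop $J$.

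Let $y<z$ be points of $E$. Each earlier interval avoids $y$ and $z$, so it is either contained in $(y,z)\subseteq J$ or disjoint from $[y,z]$. Deleting the intervals of the first kind leaves a cover. Their exposed parts merge into that of $J$, and no other exposed part changes. By subadditivity, the cost does not grow. By our choice of the cover, there is thus no interval of the first kind, and $[y,z]\subseteq E$.

Hence $E$ is an interval. As it is a union of segments $[x_k,x_{k+1})$, we have $E=[x_u,x_v)$ for an admissible pair $(u,v)$. The intervals before $J$ split into covers of $[x_i,x_u)$ and $[x_v,x_j)$, which together cost at least $F(i,u)+F(v,j)$. The interval $J$ costs $g(x_v-x_u)$. ∎

Running minima let us evaluate this recurrence in linear time per entry.

**Theorem 6.** *If $f-f(0)$ is subadditive, then an optimal sequence can be found in $O(n^3)$ time.*

*Proof.* The unused intervals of $\mathcal I_{i,j}$ can be appended to a cover of $[x_i,x_j)$ at no cost. So, by (F2), $\operatorname{opt}(\mathcal I)$ is the sum of $F(i,j)$ over the maximal intervals $[x_i,x_j)$ of $C(\mathcal I)$. It suffices to compute $F$.

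For $i<v\le j$, let $s_{i,j}(v)$ be the least $s$ such that $[x_s,x_t)\in\mathcal I_{i,j}$ for some $t\ge v$, or $\infty$ if there is none. Then $(u,v)$ is admissible exactly if $s_{i,j}(v)\le u<v$. For $i\le s<v$, set
$$G(i,s,v):=\min_{s\le u<v}\{F(i,u)+g(x_v-x_u)\}.$$
Lemma 5 now reads
$$F(i,j)=\min\big\{G(i,s_{i,j}(v),v)+F(v,j)\;\big|\;i<v\le j,\ s_{i,j}(v)<v\big\}.\tag{3}$$

Process the pairs $i<j$ by increasing $j-i$, and perform three steps for each:

1. Compute and store $G(i,s,j)$ for $s=j-1,\dots,i$ as a running minimum.
2. Group $\mathcal I_{i,j}$ by end point, and compute $s_{i,j}(v)$ for $v=j,\dots,i+1$ as a running minimum.
3. Evaluate (3).

Each step takes $O(n)$ time and uses only values that are already known. Stored minimizers yield the covers as in the proof of Lemma 5. ∎

## 5 Conclusion

When $f-f(0)$ is superadditive, the interval ordering problem reduces to the single recurrence (2). Lemmas 2 and 3 use no geometry. The line matters only because a point separates the intervals that avoid it. Some such structure is needed for efficiency unless P = NP, since the version with exponential costs is NP-hard on general set systems [6].

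The earlier proofs apply superadditivity only to nested intervals, whereas Lemma 2 applies it to arbitrary groups. This accounts for the shorter argument. It also means that our proof does not cover the interval-dependent costs of [7], and we leave open whether that model admits cubic time. Another question is whether (2) can be evaluated in subcubic time for convex $f$, in analogy with Knuth's speed-up for search trees [4].
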